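# Forgettable Means Linear: The Minimax Risk of Private Server-Only Federated Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Unlearning (FU) removes chosen clients from a jointly trained model. It is most useful when the server can act alone, since poisoned clients will not help and honest ones may be gone. Jin, Chen, Zhang and Li achieve this by replacing the network with its linearization. We prove that linearization is unavoidable once the state kept by the server is differentially private. From any accurate private scheme, however interactive its training and however large its state, we extract a feature map on which the whole model class is approximately linear. A scheme that stores one noisy gradient of a linear model per client nearly matches this bound. Together these results determine the minimax excess risk for every finite class $\mathcal F$, every number $n$ of clients and every $k\le n/2$ removals, up to a factor $O(\sqrt{\log(n|\mathcal F|)})$ and an additive term that does not depend on $k$. For a constant fraction of removals, a class can be unlearned with polynomially many clients if and only if it is approximately linear, with polynomial norm, on features chosen without labels.

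## I. Introduction

Federated Learning (FL) trains one model on data held by many clients. Some clients may later withdraw or turn out to be poisoned, and FU is the task of removing them. In the *server-only* version, the server is told which clients to remove and must produce the new model without contacting anyone.

Jin et al. [1] address this version by linearizing a pre-trained network and keeping one gradient per client. They name nonlinear approximations as an open direction. Existing theory, reviewed in supplementary material B, does not say whether such an extension is possible:

- **Positive results need special structure**, such as a quadratic loss [1]–[3] or stable Taylor coefficients [4].
- **Unlearning lower bounds measure something else**, such as bits of memory [5], memorization by a given learner [6], or reconstruction in a designed task [7].
- **Known barriers that force linear models** [8]–[10] assume non-interactive local privacy. They do not constrain a trusted server, which can privately learn every finite class [11].

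Some restriction on the server is needed, or it could keep the raw data and retrain. We add one to the setting of [1]: *the state that the server keeps after training is differentially private*. During training the server may be fully trusted. This leads to the following question.

> *Which model classes can a private server unlearn on its own, and how accurately?*

We make three contributions.

- **Necessity of linearization.** Every accurate scheme yields a linear approximation of the entire class (Theorem 3). A version of this holds even for noise-free labels (Theorem 6).
- **A matching certified scheme.** Linearization with one noisy gradient per client is nearly minimax for every finite class (Theorem 4 and Corollary 5).
- **Sharp rates for neurons.** Over a wide range of removed fractions $p$, the minimax risk is $\Theta(p/\log n)$ for one ReLU neuron and $\Theta(p)$ for halfspaces (Proposition 7).

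Sec. II fixes the model. Sec. III gives the scheme and the theorems, and Sec. IV applies them. All proofs are in supplementary material C.

## II. Preliminaries

### A. Server-Only Unlearning

Let $\mathcal X$ be finite and $\mathcal Z=\mathcal X\times\{\pm1\}$. Let $\mathcal F$ be a finite class of functions $\mathcal X\to[-1,1]$. The risk of $h:\mathcal X\to[-1,1]$ under a distribution $P$ is
$$R_P(h)=\mathbb E_P[(1-yh(x))/2].$$
For $\pm1$-valued $h$ this is the classification error. We write $P(\psi)=\mathbb E_P\psi$ and $\langle g,e\rangle_\mu=\mathbb E_\mu[ge]$. The letters $c,C$ denote positive universal constants.

Client $i\in[n]$ holds a record $z_i=(x_i,y_i)$. A *scheme* consists of two randomized maps. The map $\mathtt{Train}$ sends $D=(z_1,\dots,z_n)$ to a state $M$. The map $\mathtt{Remove}$ sends $M$ and a set $S\subseteq[n]$ to a predictor $h$, which need not lie in $\mathcal F$. We place no limit on rounds, computation or the size of $M$. In particular, $M$ may contain historical models.

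**Privacy.** A scheme is *$\varepsilon$-private* if
$$\chi^2(\mathtt{Train}(D)\,\|\,\mathtt{Train}(D'))\le\varepsilon^2$$
whenever $D$ and $D'$ differ in one client. This is Rényi differential privacy (DP) of order two [12], with divergence $D_2=\log(1+\chi^2)$. Pure $\varepsilon_0$-DP implies it with $\varepsilon=e^{\varepsilon_0}-1$. All our lower bounds also hold, with that value of $\varepsilon$, for $(\varepsilon_0,\delta)$-DP with $\delta\le1/(20n)$.

**Accuracy.** Let the clients in a set $S$ hold arbitrary fixed records, and let the others hold IID records from $P$. A scheme is *$(k,\alpha)$-accurate* if, for all such inputs with $|S|\le k$,
$$\Pr\big[R_P(\mathtt{Remove}(M,S))\le\min_{f\in\mathcal F}R_P(f)+\alpha\big]\ge0.9 .$$
Let $\alpha^*$ be the infimum of $\alpha>0$ over $\varepsilon$-private, $(k,\alpha)$-accurate schemes.

**Certification.** As in [13], a scheme is *$(\xi,\beta)$-certified* if there is a reference learner that sees only the retained records and satisfies the following. For all $D$ and all $|S|\le k$, the two output laws $\nu_1,\nu_2$ obey $\nu_1(E)\le e^\xi\nu_2(E)+\beta$ for every event $E$, and also with the roles exchanged. Our lower bounds use accuracy alone, so they do not depend on the choice of certificate.

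### B. Linearization Error

Throughout, $1\le k\le n/2$ and
$$p=k/n,\qquad t=\frac{\sqrt k}{\varepsilon n}.$$
For a distribution $\mu$ on $\mathcal X$, we measure an error function $e$ on its worst $p$-fraction:
$$\|e\|_{\mu,p}=\max_{|g|\le1,\ \mathbb E_\mu|g|\le p}\langle g,e\rangle_\mu=\min_{\theta\ge0}\big\{p\theta+\mathbb E_\mu(|e|-\theta)_+\big\}.\tag{1}$$
The second equality is linear programming duality. Note that
$$p\|e\|_{L_1(\mu)}\le\|e\|_{\mu,p}\le\min\{\|e\|_{L_1(\mu)},\,p\|e\|_\infty\}.$$

A *feature map* $\phi$ sends $\mathcal X$ into the unit ball of a Euclidean space. Fix any $f_0\in\mathcal F$, which plays the role of the pre-trained model. Define
$$A_p(B)=\sup_\mu\,\min_\phi\,\max_{f\in\mathcal F}\,\min_{\|w\|\le B}\big\|f-f_0-\langle w,\phi\rangle\big\|_{\mu,p},$$
$$\Psi(u)=\inf_{B\ge0}\{A_p(B)+uB\}.$$
The minima exist because dimension $|\mathcal X|$ suffices. The features may depend on the input distribution, as pre-trained features do, but not on $f$. Up to scaling, the linearization in [1] is the choice $\phi=\nabla_wf(\cdot\,;w_*^p)$.

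## III. Private Linearized Pipeline

In this section $\varepsilon\le1$, except in the lower bounds, which hold for every $\varepsilon>0$. For a failure probability $\beta\le1/30$, put
$$L=\log|\mathcal Z|,\qquad \ell=\log\frac{n|\mathcal F|}{\beta},\qquad \gamma=\frac{\ell\sqrt L}{\varepsilon n},\qquad\Delta=\sqrt{\frac{\ell L}{\varepsilon n}}.$$
We assume $\gamma\le1$, since otherwise the upper bounds are trivial. Let $\hat D$ be the empirical distribution of all $n$ records.

### A. Training

The server must choose features that suit the pooled inputs, including the poisoned ones. The next lemma lets it do so privately.

**Lemma 1 (Private fitting).** *Assign to each distribution $Q$ on $\mathcal Z$ a family $\mathcal T(Q)$ of at most $N$ functions $\mathcal Z\to[0,1]$. For $\lambda\in(0,1]$, there is an algorithm with $D_2\le\varepsilon^2/6$ on neighboring datasets whose output $Q$ satisfies, with probability at least $1-\beta$,*
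$$\hat D(\psi)\le(1+2\lambda)Q(\psi)+\frac{C\sqrt L\,\log(2Nn/\beta)}{\lambda\varepsilon n}\qquad\text{for all }\psi\in\mathcal T(Q).$$

Fix $B\ge0$. For each $\mu$, fix a feature map $\phi$, weights $\|w_f\|\le B$ and thresholds $\theta_f\ge0$ such that $e_f=f-f_0-\langle w_f,\phi\rangle$ satisfies
$$p\theta_f+\mathbb E_\mu(|e_f|-\theta_f)_+\le A_p(B)\qquad\text{for all }f\in\mathcal F.$$

**Algorithm 1 (Training).**

1. Run Lemma 1 with $\lambda=1$. The tests for $Q$ are $(|e_f|-\theta_f)_+/(B+2)$, $f\in\mathcal F$, built from the input marginal of $Q$. Keep the $\phi$ and $w_f$ that belong to the output.
2. Run Lemma 1 with $\lambda=\sqrt\gamma$ and tests $(1\pm yf(x))/2$, $f\in\mathcal F$. Keep the output $Q'$.
3. For each client, keep $b_i=y_i\phi(x_i)+(5/\varepsilon)\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors.

The vector $b_i$ is a noisy negative gradient of $\frac12(\langle w,\phi(x_i)\rangle-y_i)^2$ at $w=0$.

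### B. Removal

**Algorithm 2 (Removal).** Given $S$, compute
$$\mathrm{sc}(f)=\mathbb E_{Q'}[y(f-f_0)(x)]-\frac1n\sum_{i\in S}\langle w_f,b_i\rangle,\qquad f\in\mathcal F,$$
and return a maximizer. For a certificate, sample $f$ with probability proportional to $\exp(\xi\,\mathrm{sc}(f)/(2\tau))$ instead, with $\tau$ as in Theorem 4.

Only the subtracted term is linearized. This is why the linearization error matters on a $p$-fraction of the data only.

### C. Theoretical Properties

The lower bounds rest on one lemma, which involves no loss function or model class. Fix a distribution $Q$ on $\mathcal Z$ and a function $s:\mathcal Z\to[0,1]$. Draw $z_1,\dots,z_n$ IID from $Q$ and train. Then put each $i$ in $S$ independently with probability $s(z_i)$. Let $V_s$ be the law of $(M,S)$, which is everything the server sees.

**Lemma 2 (Transfer).** *For every $\varepsilon$-private scheme and every $Q$, there is a vector-valued map $\Phi$ on $\mathcal Z$ with $\|\Phi(z)\|\le\varepsilon$ and the following property. If $Q(s)=Q(s')$, and $s(1-s)$ and $s'(1-s')$ are at least $v\ge0$ everywhere, then*
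$$\mathrm{TV}(V_s,V_{s'})\le\min\Big\{n,\ \tfrac12\sqrt{n/v}\Big\}\,\big\|\mathbb E_Q[(s-s')\Phi]\big\|.$$
*Under $(\varepsilon_0,\delta)$-DP the same holds with an extra term $2n\delta$.*

The retained records have a law proportional to $(1-s)Q$. So, for any task, the unlearned model can respond to the request only through the mean of one fixed feature map over the retained population.

**Theorem 3 (Linearization is necessary).** *If an $\varepsilon$-private scheme is $(k,\alpha)$-accurate, then*
$$A_p(50\alpha/t)\le100\alpha .$$

**Theorem 4 (Linearization is sufficient).** *Let $\tau=C(\Psi(t\sqrt\ell)+\Delta)$. For a suitable $B$, Algorithms 1 and 2 are $\varepsilon$-private and $(k,O(\tau))$-accurate. For $\xi\in(0,1]$, the sampling version is $(\xi,\beta)$-certified and $(k,O(\tau\ell/\xi))$-accurate.*

**Corollary 5 (Characterization).**

*(a) For every finite class, with $\beta=1/30$,*
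$$\frac{\Psi(t)}{150}\le\alpha^*\le C\big(\Psi(t\sqrt\ell)+\Delta\big)\le C\big(\sqrt\ell\,\Psi(t)+\Delta\big).$$

*(b) Let $\mathcal F_d$ be classes on domains $\mathcal X_d$, with $\log|\mathcal F_d|$ and $\log|\mathcal X_d|$ polynomial in $d$. Fix $\varepsilon=1$ and a rational $p\in(0,1/2]$. The following are equivalent.*

1. *For every $\alpha$, some private scheme with $n\le\mathrm{poly}(d,1/\alpha)$ is $(pn,\alpha)$-accurate.*
2. *The same holds with a scheme that is also $(1,1/n)$-certified.*
3. *For every $\alpha$ and $\mu$, there is a feature map $\phi$ such that each $f\in\mathcal F_d$ is within $\alpha$ in $L_1(\mu)$ of some $\langle w,\phi\rangle$ with $\|w\|\le\mathrm{poly}(d,1/\alpha)$.*

The proof of Theorem 3 uses noisy labels. Linear structure is also forced when the retained clients are labeled perfectly.

**Theorem 6 (Noise-free labels).** *Let $\mathcal H$ be a class of $\pm1$-valued functions on $\mathcal X'$ that is closed under negation. Let $\mathcal F$ extend each $h\in\mathcal H$ by the value $1$ at one further point $x_0$. Suppose an $\varepsilon$-private scheme is $(k,\alpha)$-accurate for every $P$ that some member of $\mathcal F$ labels exactly. Then for every $\mu$ on $\mathcal X'$ there is a feature map $\phi$ with*
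$$\max_{h\in\mathcal H}\ \min_{\|w\|\le\varepsilon k/5}\mathbb E_\mu\big(1-h(x)\langle w,\phi(x)\rangle\big)_+\le40\alpha/p .$$

### D. Analysis

- **Client cooperation.** If the removed clients return their records, the server can subtract them exactly from $Q'$ and reach excess risk $O(\Delta)$ for every class. Private retraining by the retained clients does the same. The linearity barrier therefore comes from the server-only requirement.
- **Unlabeled server data.** Suppose the server knows the retained input marginal $\mu$ exactly and needs to be accurate only for it. The bound of Theorem 3 still holds at this $\mu$, with $p\|\cdot\|_{L_1(\mu)}$ in place of $\|\cdot\|_{\mu,p}$.
- **Squared loss.** Suppose the scheme has excess squared loss $\alpha$ against all multiples $af$ with $|a|\le1$ and $f\in\mathcal F$. Then for every $\mu$ there is a $\phi$ such that each $f$ has $\|f-\langle w,\phi\rangle\|_{\mu,p}\le40\sqrt\alpha$ for some $\|w\|\le20\sqrt\alpha/t$. This variant and the previous one are proved along with Theorem 3.
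- **Scope.** The results are information-theoretic, and we claim no bound on running time. Requests are independent of the scheme's randomness. The certificate covers the released model, while the stored state is protected by DP. The lower bounds extend to heterogeneous clients with many records and client-level privacy, by repeating a record. They do not cover clients that each hold a large sample from one common distribution.

## IV. Case Studies

### A. Single Neurons

Let $\mathcal X$ be the set of nonzero vectors of $\{-1,0,1\}^d$, scaled to unit length. Consider the classes $\{x\mapsto\sigma(\langle a,x\rangle):a\in\mathcal X\}$, with the convention $\operatorname{sign}(0)=-1$.

**Proposition 7.** *Let $\varepsilon=1$, $C\log n\le d\le n^{1/10}$ and $n^{-1/4}\le p\le(\log n)^{-1/2}$, with $n$ large. Then:*

| Activation $\sigma(u)$ | Minimax excess risk $\alpha^*$ |
|---|---|
| $u$ | $O(n^{-2/5})$ |
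| $\max(u,0)$ | $\Theta(p/\log n)$ |
| $\operatorname{sign}(u)$ | $\Theta(p)$ |

Ignoring the request, which is the choice $B=0$, already gives $O(p)$. For halfspaces, no private server does better by more than a constant. For ReLU, polynomial features attain the optimal gain of $\log n$. With client cooperation, all three classes have excess risk $O(n^{-2/5})$.

### B. Noise-Free Parities

Apply Theorem 6 to the signed parities on $\{\pm1\}^d$, with $\mu$ uniform. By Parseval's identity, some parity $h$ has $\|\mathbb E_\mu[h\phi]\|\le2^{-d/2}$. Its hinge loss is then at least $1-\varepsilon k2^{-d/2}/5$. Hence $\alpha\ge p/50$ whenever $\varepsilon k\le2^{d/2}$. Without removals, this class is privately learnable from polynomially many records [11].

## V. Conclusion

For a private server that must unlearn alone, linearization is both necessary and sufficient, and the linearization error of the class sets the minimax risk. A nonlinear method can therefore succeed only on classes that are already approximately linear on some label-free features. We leave three questions open: removing the factor $\sqrt\ell$, choosing the features efficiently, and finding a matching upper bound for noise-free labels.

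## Supplementary Material

### A. Notation Table

| Symbol | Meaning |
|---|---|
| $n,\ k,\ p$ | number of clients, removal budget, $k/n$ |
| $M,\ S$ | stored state, removed clients |
| $t$ | $\sqrt k/(\varepsilon n)$ |
| $A_p(B)$ | linearization error at weight norm $B$ |
| $\Psi(u)$ | $\inf_B\{A_p(B)+uB\}$ |
| $V_s$ | law of $(M,S)$ under the removal rule $s$ |

### B. Related Work

1. **Unlearning by linearization.** Golatkar et al. [2] linearize a network to make it forgettable, and [1], [3] use quadratic structure in FL. Gunn [4] sketches nonlinear learners under a stability assumption, without a privacy requirement. These works give sufficient conditions only.

2. **Limits of unlearning.** Cherapanamjeri et al. [5] bound the memory needed for realizability testing. Radić et al. [6] bound the memorization needed to reproduce the retraining targets of a given learner. Cohen et al. [7] construct tasks in which deletions expose retained records. In all three, the deleted records are known at deletion time. The conflict between privacy and accurate sums over arbitrary subsets goes back to Dinur and Nissim [14]. To our knowledge, no earlier result gives the minimax risk of private server-only unlearning for every class.

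3. **Non-interactive local privacy.** This is the closest work mathematically. Daniely and Feldman [8] show that such learners need small margin complexity. Edmonds et al. [9], [10] characterize their agnostic sample complexity by an approximate factorization norm. We borrow the use of duality, of opposite labelings and of differences $f-f_0$ from these papers. Their arguments rely on independent messages from the clients. Our state is an arbitrary joint function of all records, and Lemma 2 is what handles this. The resulting measure also differs, because its features adapt to $\mu$ and its error is taken on a $p$-fraction. It is closer to the distribution-dependent measures of [15].

4. **Tools.** Lemma 1 combines private multiplicative weights [16], the exponential mechanism [17] and per-record charging in the manner of [18]. Relative-error release is also studied in [19]. The upper bound for ReLU uses polynomial kernels as in [20]. The witness in its lower bound is in the spirit of [21].

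### C. Proofs

#### 1) Proof of Lemma 2

*The feature map.* Let $W_i=(M,z_{-i})$. For $z$ in the support of $Q$, let $r_i(z)$ be the density of the law of $W_i$ given $z_i=z$ with respect to the law of $W_i$. We regard $r_i(z)$ as a function of $W_i$. By Bayes' rule, $\Pr[z_i=z\mid W_i]=Q(z)r_i(z)$.

Joint convexity of $\chi^2$ gives
$$\mathbb E(r_i(z)-1)^2\le\mathbb E_{z_{-i},\,z'\sim Q}\ \chi^2\big(\mathtt{Train}(z,z_{-i})\,\|\,\mathtt{Train}(z',z_{-i})\big)\le\varepsilon^2 .$$
The matrix
$$K(z,z')=\frac1n\sum_i\mathbb E[(r_i(z)-1)(r_i(z')-1)]$$
is positive semidefinite. Write it as $\langle\Phi(z),\Phi(z')\rangle$, and set $\Phi=0$ off the support. Then $\|\Phi\|\le\varepsilon$, and $\Phi$ does not depend on $s$ or $s'$.

Put $\eta=s'-s$ and $u_i=\mathbb E[\eta(z_i)\mid W_i]$. Since $Q(\eta)=0$, we have $u_i=\sum_zQ(z)\eta(z)(r_i(z)-1)$. Therefore
$$\sum_i\mathbb Eu_i^2=n\|\mathbb E_Q[\eta\Phi]\|^2.\tag{2}$$

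*Interpolation.* Let $s_\theta=s+\theta\eta$ for $\theta\in[0,1]$. Let $T\in\{0,1\}^n$ be the indicator of $S$ under the rule $s_\theta$. The law of $(D,M)$ does not depend on $\theta$. Fix a test $G(M,T)\in[0,1]$ and define
$$J_i=\mathbb E_\theta\big[G(M,T^{i\leftarrow1})-G(M,T^{i\leftarrow0})\mid D,M\big].$$
Given $(D,M)$, the bits $T_j$ are independent with means $s_\theta(z_j)$. So $J_i$ is a function of $W_i$ alone. Differentiating the product measure gives
$$\frac{d}{d\theta}\mathbb E_\theta G=\sum_i\mathbb E[\eta(z_i)J_i]=\sum_i\mathbb E[u_iJ_i].\tag{3}$$

Clearly $\sum_iJ_i^2\le n$. If $v>0$, then $v_i=s_\theta(z_i)(1-s_\theta(z_i))\ge v$ by concavity. Given $(D,M)$, the variables $(T_i-s_\theta(z_i))/\sqrt{v_i}$ are centered and orthonormal. Their inner products with $G$ are $\sqrt{v_i}J_i$. Bessel's inequality gives
$$v\sum_iJ_i^2\le\operatorname{Var}(G\mid D,M)\le\tfrac14 .$$
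Apply Cauchy–Schwarz and (2) to (3), and integrate over $\theta$. This proves the bound.

*Approximate DP.* Let $\bar r_i$ be $r_i$ clipped to $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. Averaging the DP inequality over $z_{-i}$ and $z'$ shows that $\mathbb E(r_i(z)-e^{\varepsilon_0})_+\le\delta$ and $\mathbb E(e^{-\varepsilon_0}-r_i(z))_+\le\delta$. Define $\Phi$ and $u_i$ from $\bar r_i-1$, so that $\|\Phi\|\le e^{\varepsilon_0}-1$. Each $u_i$ changes by at most $2\delta$ in $L_1$. Since $|J_i|\le1$, the right side of (3) changes by at most $2n\delta$. ∎

#### 2) Proof of Theorem 3

*A testing principle.* Suppose $q=Q(s)\le p/10$. Given $S$ and the removed records, the retained records are IID from
$$P_s=(1-s)Q/(1-q).$$
By Markov's inequality, $|S|\le k$ with probability at least $0.9$. So the output is $\alpha$-accurate for $P_s$ with probability at least $0.8$.

Now let $Q(s_+)=Q(s_-)\le p/10$, and suppose that no predictor is $\alpha$-accurate for both $P_{s_+}$ and $P_{s_-}$. Then $\mathrm{TV}(V_{s_+},V_{s_-})\ge0.6$. Allowing for $2n\delta\le0.1$, Lemma 2 yields
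$$\min\Big\{n,\ \tfrac12\sqrt{n/v}\Big\}\,\big\|\mathbb E_Q[(s_+-s_-)\Phi]\big\|\ge\tfrac12.\tag{4}$$

*The features.* Fix $\mu$, and let $Q$ draw $x\sim\mu$ with an independent uniform label. Take $\Phi$ from Lemma 2 and put
$$\phi(x)=\frac{\Phi(x,1)-\Phi(x,-1)}{2\varepsilon}.$$
Then $\|\phi\|\le1$, and $\mathbb E_Q[y\,g(x)\Phi]=\varepsilon\,\mathbb E_\mu[g\phi]$ for every $g$.

*The requests.* Fix $f\in\mathcal F$ and $g$ with $|g|\le1$ and $\mathbb E_\mu|g|\le p$. Let $\omega=\langle g,f-f_0\rangle_\mu$. We claim that
$$\omega\le100\alpha+\frac{50\alpha}{t}\|\mathbb E_\mu[g\phi]\|.\tag{5}$$
Assume $\omega>100\alpha$, since otherwise (5) is clear. Set $\lambda=100\alpha/\omega<1$ and
$$s_\pm(x,y)=\frac{p+|g(x)|\mp\lambda y\,g(x)}{20}.$$
Both rules take values in $[p/20,1/8]$, so we may take $v=p/25$. They have the same mean $q\le p/10$. For every predictor $h$,
$$\mathbb E_{P_{s_\pm}}[yh(x)]=\pm\frac{\lambda\langle g,h\rangle_\mu}{20(1-q)}.\tag{6}$$

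Since $40\alpha/\lambda=0.4\omega$, accuracy for $P_{s_+}$ requires
$$\langle g,h\rangle_\mu\ge\langle g,f\rangle_\mu-0.4\omega,$$
while accuracy for $P_{s_-}$ requires
$$\langle g,h\rangle_\mu\le\langle g,f_0\rangle_\mu+0.4\omega .$$
These conditions are incompatible. As $s_+-s_-=-\lambda yg/10$, inequality (4) gives
$$\tfrac12\le\tfrac52\sqrt{n/p}\cdot\frac{\lambda\varepsilon}{10}\|\mathbb E_\mu[g\phi]\|=\frac{\lambda}{4t}\|\mathbb E_\mu[g\phi]\|.\tag{7}$$
Substituting the value of $\lambda$ proves (5).

*Duality.* Let $B=50\alpha/t$. The admissible $g$ form a compact convex set. By the minimax theorem and (5),
$$\min_{\|w\|\le B}\|f-f_0-\langle w,\phi\rangle\|_{\mu,p}=\max_g\big\{\langle g,f-f_0\rangle_\mu-B\|\mathbb E_\mu[g\phi]\|\big\}\le100\alpha .$$
The map $\phi$ does not depend on $f$, and $\mu$ was arbitrary. ∎

*Known marginal.* Restrict to $|g|\le p$ and use $s_\pm=(2p\mp\lambda yg)/20$. Both $P_{s_\pm}$ now have input marginal $\mu$. The same proof bounds $\max_{|g|\le p}\langle g,\cdot\rangle_\mu=p\|\cdot\|_{L_1(\mu)}$.

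*Squared loss.* Let $\omega=\langle g,f\rangle_\mu>40\sqrt\alpha$ and $\lambda=40\sqrt\alpha/\omega$. By (6), $a=\mathbb E_{P_{s_+}}[yf]$ lies in $[2\sqrt\alpha,1]$. The predictor $\pm af$ has squared loss at most $1-a^2\le1-4\alpha$ under $P_{s_\pm}$. An accurate $h$ thus has loss below $1$, which forces $\pm\langle g,h\rangle_\mu>0$. The two conditions are again incompatible. So (7) holds, and duality finishes the proof.

#### 3) Proof of Theorem 6

Let $q=p/10$. Let $Q$ put mass $1-q$ on $(x_0,1)$, and otherwise draw $x\sim\mu$ with a uniform label. Define $\phi$ on $\mathcal X'$ from $\Phi$ as above.

For $h\in\mathcal H$ and $u:\mathcal X'\to[0,1]$, set $s_\pm(x_0,\cdot)=0$ and
$$s_\pm(x,y)=1-u(x)\frac{1\pm yh(x)}2,\qquad x\in\mathcal X'.$$
These rules have equal means, at most $q$. The law $P_{s_\pm}$ is labeled exactly by the extension of $\pm h$. It gives the point $(x,\pm h(x))$ mass at least $q\mu(x)u(x)/2$. So the two risks of any predictor sum to at least $q\,\mathbb E_\mu u/2$.

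If $\mathbb E_\mu u>40\alpha/p$, no predictor is accurate for both laws. Then (4), with the factor $n$, gives $nq\varepsilon\|\mathbb E_\mu[uh\phi]\|\ge1/2$. Since $\mathbb E_\mu u\le1$, every $u$ satisfies
$$\mathbb E_\mu u\le\frac{40\alpha}p+\frac{\varepsilon k}5\|\mathbb E_\mu[uh\phi]\| .$$
The hinge loss equals $\max_u\mathbb E_\mu[u(1-h\langle w,\phi\rangle)]$. The minimax theorem completes the proof. ∎

#### 4) Proof of Lemma 1

Put
$$\varepsilon_1=\frac{\lambda\varepsilon}{15\sqrt L}\le\frac14,\qquad\kappa=\frac{4\log(2Nn/\beta)}{\varepsilon_1n}.$$
If $\kappa>1$, output the uniform distribution. Otherwise start from the uniform distribution $Q_1$ and repeat the following round.

Give each $\psi\in\mathcal T(Q_j)$ the score $\hat D(\psi)-(1+2\lambda)Q_j(\psi)$. Give a stop symbol the score $2\kappa$. Sample one option with probability proportional to $\exp(\varepsilon_1n\cdot\text{score})$. On the stop symbol, output $Q_j$. On a test $\psi_j$, set $Q_{j+1}\propto Q_je^{\lambda\psi_j}$. Halt with output $Q_{j+1}$ if
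$$\sum_{i\le j}\big(\lambda^2Q_i(\psi_i)+\lambda\kappa\big)>L.\tag{8}$$
There are at most $L/(\lambda\kappa)+1\le n^2$ rounds, where the inequality uses $\kappa\le1$. We will use the bound $\log Q_j(e^{\lambda\psi})\le(\lambda+\lambda^2)Q_j(\psi)$.

*Accuracy.* In one round, the sampled score is more than $\kappa$ below the maximum with probability at most $(N+1)e^{-\varepsilon_1n\kappa}\le\beta/n^2$. Suppose this never happens. Then every selected test has score at least $\kappa$, so
$$\mathrm{KL}(\hat D\|Q_j)-\mathrm{KL}(\hat D\|Q_{j+1})\ge\lambda\hat D(\psi_j)-(\lambda+\lambda^2)Q_j(\psi_j)\ge\lambda^2Q_j(\psi_j)+\lambda\kappa .$$
Since $\mathrm{KL}(\hat D\|Q_1)\le L$, rule (8) is never triggered. The run therefore ends with the stop symbol, and all scores in that round are at most $3\kappa$. This is the claimed bound.

*Privacy.* On every run, (8) ensures $\sum_jQ_j(\psi_j)\le L/\lambda^2+1$. The final mass of any point $z$ is at most $1$, so
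$$\lambda\sum_j\psi_j(z)\le L+2\lambda\sum_jQ_j(\psi_j).$$
As $L\ge\log2$, it follows that $\sum_j\psi_j(z)\le6L/\lambda^2$.

Let $D$ and $D'$ differ by $z$ versus $z'$, and let $\mathbb E'$ denote expectation under $D'$. Put $u_j=\varepsilon_1(\psi_j(z)-\psi_j(z'))$, with $u_j=0$ at and after stopping. The likelihood ratio of round $j$ is $\Lambda_j=e^{u_j}/\mathbb E'[e^{u_j}\mid\text{past}]$.

On $[-\frac14,\frac14]$, the function $\log(2e^u-1)$ has second derivative at least $-6$. Hence $e^{2u-3u^2}\le2e^u-1$ there. Together with $2a-1\le a^2$, this gives
$$\mathbb E'[\Lambda_j^2e^{-3u_j^2}\mid\text{past}]\le1 .$$
On every run,
$$\sum_ju_j^2\le\varepsilon_1^2\sum_j(\psi_j(z)+\psi_j(z'))\le12\varepsilon_1^2L/\lambda^2 .$$
Therefore $\mathbb E'\prod_j\Lambda_j^2\le\exp(36\varepsilon_1^2L/\lambda^2)\le e^{\varepsilon^2/6}$. ∎

#### 5) Proofs of Theorem 4 and Corollary 5

*Privacy.* Step 3 is a Gaussian mechanism of sensitivity $2$, so it has $D_2\le4\varepsilon^2/25\le\varepsilon^2/6$. Rényi divergences add under adaptive composition [12]. The state therefore has $\chi^2\le e^{\varepsilon^2/2}-1\le\varepsilon^2$.

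*Scores.* Fix $D$ and $S$ with $|S|\le k$. Give each of the three steps failure probability $\beta/3$. Outside the failure events, the following hold for all $f$.

By step 1,
$$\frac1n\sum_{i\in S}|e_f(x_i)|\le p\theta_f+\hat D\big((|e_f|-\theta_f)_+\big)\le3A_p(B)+C(B+2)\gamma .$$
By step 2, $|\mathbb E_{\hat D}[yf]-\mathbb E_{Q'}[yf]|\le C\sqrt\gamma$. By a Gaussian tail bound and a union bound,
$$\frac5{\varepsilon n}\Big|\sum_{i\in S}\langle w_f,\zeta_i\rangle\Big|\le CBt\sqrt\ell .$$
Adding these estimates gives
$$\max_f\Big|\mathrm{sc}(f)-\frac1n\sum_{i\notin S}y_i(f-f_0)(x_i)\Big|\le C\big(A_p(B)+B(t\sqrt\ell+\gamma)+\sqrt\gamma\big).\tag{9}$$

Note that $\sqrt\gamma\le C\Delta$. We may assume $\Delta\le1$, since all risks lie in $[0,1]$ and otherwise returning $f_0$ suffices. If $k\ge\ell L$, then $\gamma\le t\sqrt\ell$, and we choose $B$ to attain $\Psi(t\sqrt\ell)$ within $\Delta$. If $k<\ell L$, we choose $B=0$ and use $A_p(0)\le2p\le2\Delta$. In both cases the right side of (9) is at most $\tau$.

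*Accuracy.* At least $n/2$ clients remain, so the maximizer has empirical excess risk at most $2\tau$ on them. Hoeffding's inequality and a union bound add $O(\sqrt{\ell/n})=O(\Delta)$, with failure probability $\beta$. Sampling instead of maximizing adds $O(\tau\ell/\xi)$, again with failure probability $\beta$. The total failure probability is at most $3\beta\le0.1$.

*Certificate.* The reference learner samples $f$ with probability proportional to
$$\exp\Big(\frac{\xi}{2\tau n}\sum_{i\notin S}y_if(x_i)\Big).$$
When (9) holds, the two sampling laws agree pointwise within factors $e^{\pm\xi}$. This event has probability at least $1-\beta$, which gives both certificate inequalities. ∎

*Corollary 5.* Theorem 3 gives $\Psi(t)\le A_p(50\alpha/t)+50\alpha\le150\alpha$. Theorem 4 gives the upper bound in (a), and $\Psi(t\sqrt\ell)\le\sqrt\ell\,\Psi(t)$ by definition.

In (b), statement 2 implies statement 1 trivially. For 1 ⇒ 3, apply Theorem 3 at accuracy $p\alpha/100$. Then use $p\|e\|_{L_1(\mu)}\le\|e\|_{\mu,p}$ and include $f_0$ as one more feature.

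For 3 ⇒ 2, subtracting the approximations of $f$ and $f_0$ shows that $A_p(B)\le2\alpha'$ for some $B\le\mathrm{poly}(d,1/\alpha')$. Apply Theorem 4 with $\xi=1$, $\beta=1/n$ and $\alpha'=c\alpha/\ell$. Since $\ell$ grows only logarithmically in $n$, a polynomial $n$ makes $\tau\ell=O(c\alpha)$. ∎

#### 6) Proof of Proposition 7

*Upper bounds.* Here $\ell$ and $L$ are $O(d)$. So $\Delta=O(n^{-2/5})$ and $t\sqrt\ell=O(n^{-9/20})$. The linear class has $A_p(2)=0$, and every class has $A_p(0)\le2p$. This proves the first and third upper bounds.

By Jackson's theorem, some polynomial of degree $j$ approximates $\max(u,0)$ within $C/j$ on $[-1,1]$. Expanding it in Chebyshev polynomials shows that its coefficients have absolute sum $O(3^j)$. The features $(j+1)^{-1/2}(1,x,\dots,x^{\otimes j})$ therefore give $A_p(C4^j)\le Cp/j$. Taking $4^j\asymp n^{1/10}$ proves the ReLU bound.

*Lower bounds.* Let $m\le d$ be large and even. Let $\mu$ be uniform on $\{\pm m^{-1/2}\}^m$, padded with zeros, and let $a$ range over the same set. Write $f_a=\sigma(\langle a,\cdot\rangle)$. The integer $u=m\langle a,x\rangle/2$ has a centered binomial law $\rho$, with $\rho(u)\le\rho(0)\asymp m^{-1/2}$. Define
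$$G(u)=\cos\frac{\pi u}2\left(\frac{\sin(\pi u/24)}{\pi u/24}\right)^4=\int\cos(\theta u)\,d\nu(\theta),\qquad g_a(x)=-G(u).$$
Here $\nu$ is the law of $\pi/2$ plus four independent uniform variables on $[-\pi/24,\pi/24]$. It is supported in $[\pi/3,2\pi/3]$. We use three properties of $g_a$.

(i) *Small mass.* We have $|g_a|\le1$ and $\mathbb E_\mu|g_a|\le\rho(0)\sum_u|G(u)|\le C\rho(0)$.

(ii) *Large correlation with $f_a$.* For halfspaces, $G$ is even and $G(0)=1$, so $\langle g_a,f_a\rangle_\mu=\rho(0)$.

For ReLU, $f_a=2u_+/m$. The series $\sum_{u\ge1}uG(u)$ converges absolutely. The Abel sum of $\sum_{u\ge1}u\cos(\theta u)$ is $-1/(4\sin^2(\theta/2))$, uniformly on the support of $\nu$. Hence $-\sum_{u\ge1}uG(u)\ge1/4$. Since $\rho(u)/\rho(0)\le1$ tends to $1$ as $m\to\infty$, dominated convergence gives $\langle g_a,f_a\rangle_\mu\ge\rho(0)/(4m)$ for large $m$.

(iii) *Small correlation with fixed features.* Write $\epsilon_j=\operatorname{sign}(a_jx_j)$. Then
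$$\cos(\theta u)=\operatorname{Re}\prod_{j\le m}\big(\cos(\theta/2)+\mathrm i\,\epsilon_j\sin(\theta/2)\big).$$
So every Fourier coefficient of $G$, as a function of $(\epsilon_1,\dots,\epsilon_m)$, is at most $(\sqrt3/2)^m$ in absolute value. The map $a\mapsto\mathbb E_\mu[g_a\phi]$ is a convolution on the cube. Parseval's identity gives $\mathbb E_a\|\mathbb E_\mu[g_a\phi]\|^2\le(3/4)^m$ for every feature map, including the scalar map $f_0$.

By (iii), for any $\phi$ and any weights $\|w_a\|\le B$,
$$\mathbb E_a\big\langle g_a,\ f_a-f_0-\langle w_a,\phi\rangle\big\rangle_\mu\ge\mathbb E_a\langle g_a,f_a\rangle_\mu-(1+B)(3/4)^{m/2}.$$
Take $B=50n$ and $m\asymp\log n$, with a constant large enough that the last term is at most half of the first. This is possible because $d\ge C\log n$.

By (i), the function $g_a\min\{1,p/(C\rho(0))\}$ is admissible in (1). Since $p\le(\log n)^{-1/2}=O(\rho(0))$, property (ii) yields $A_p(50n)\ge cp$ for halfspaces and $A_p(50n)\ge cp/\log n$ for ReLU. Finally, $50\alpha/t\le50n$ for $\alpha\le1$, and $A_p$ is non-increasing. Theorem 3 gives both lower bounds. ∎
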